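# Nearly Linear Degree Dependence Is Necessary for Learning Gaussian Graphical Models from Glauber Dynamics with an Arbitrary Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that recovering a Gaussian graphical model of maximum degree $k$ from one Glauber trajectory requires observation time $\Omega(k/\log k)$ when the initial state is arbitrary. The bound holds for large $k$, dimension $d\ge k^8$, and minimum normalized edge strength $\alpha\le 1/10$. Previous lower bounds did not grow with the degree. For fixed $\alpha$ in this range, the $\widetilde O(k/\alpha^2)$ guarantee for subset selection (Anonymous, 2026) is therefore optimal up to logarithmic factors. Our construction uses an exponentially large initial state, which lets tiny errors in known edge weights conceal one strong edge. We also show that the product $k/\alpha^2$ can be improved: an exhaustive-search algorithm succeeds from every initial state in time $\widetilde O(k/\alpha+1/\alpha^2)$.

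## 1 Introduction

When variables update in response to one another, a recording of the updates reveals which of them interact. Recent algorithms extract this information without waiting for equilibrium, but they need longer recordings when variables have more neighbors. We ask whether this cost is unavoidable.

A Gaussian graphical model (GGM) is a distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^d$ with $\Theta\succ0$. Its graph joins $i$ and $j$ when $\Theta_{ij}\ne0$. The model is *$(\alpha,k)$-sparse* if all degrees are at most $k$ and $|\Theta_{ij}|\ge\alpha\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge. In Glauber dynamics, each coordinate carries an independent rate-one Poisson clock and is redrawn from its conditional law when that clock rings. The learner knows $k$ and $\alpha$. It sees the initial state $z$ and the time, label, and outcome of every update in $[0,T]$.

> *Problem* 1 (Minimax observation time). Determine the smallest horizon $T^*(d,k,\alpha)$ at which one algorithm recovers the graph with probability at least $4/5$, for every $(\alpha,k)$-sparse GGM and every deterministic $z$.

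Shen et al. (2026) showed that $\alpha^{-2}\log d\lesssim T^*\lesssim k^3\alpha^{-5}\log d$, with the lower bound valid for $\alpha<1/4$. Anonymous (2026) lowered the upper bound to $\widetilde O(k^2/\alpha^2)$ in polynomial time and to $\widetilde O(k/\alpha^2)$ by subset selection. That paper leaves the optimal degree dependence open. Its bounds hold however large $z$ is, and this uniformity is the feature we exploit.

### 1.1 Results

**Theorem 1.1 (Degree lower bound).** *There are universal constants $c,k_0>0$ with the following property. Let $k\ge k_0$, $d\ge k^8$, $0<\alpha\le1/10$, and*

$$T\le ck/\log k.$$

*Then there is a state $z\in\mathbb R^d$ such that every algorithm observing the trajectory from $z$ for time $T$ has success probability at most $0.51$ on some $(\alpha,k)$-sparse GGM. This remains true if the algorithm is told the diagonal of $\Theta$ and the status of every vertex pair except one.*

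At fixed $\alpha\le1/10$ and $d=k^8$, Theorem 1.1 and the subset-selection bound give

$$k/\log k\ \lesssim\ T^*\ \lesssim\ k\log k .$$

Thus the optimal exponent of the degree is one. Although factors of nearly $k$ and of $\alpha^{-2}$ are separately necessary, their product is not.

**Theorem 1.2 (Improving the product).** *Let $1\le k<d$, $0<\alpha<1$, and $0<\delta<1/4$. A randomized algorithm recovers every $(\alpha,k)$-sparse GGM's graph from every deterministic initial state, with probability at least $1-\delta$, in observation time*

$$T=O\left(\Big(\frac k\alpha+\frac1{\alpha^2}\Big)\log^2\frac{2d}{\alpha\delta}\right).$$

This algorithm enumerates sparse coefficient vectors and does not run in polynomial time. In the range of Theorem 1.1, our results and the lower bound of Shen et al. give

$$\frac{k}{\log k}+\frac{\log d}{\alpha^2}\ \lesssim\ T^*\ \lesssim\ \Big(\frac k\alpha+\frac1{\alpha^2}\Big)\log^2\frac d\alpha .$$

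The two sides agree up to logarithms when $\alpha$ is fixed and when $k\le1/\alpha$. Between these regimes, a factor of $\min\{1/\alpha,k\alpha\}$ remains open. The hard models are nearly singular and $\|z\|_\infty=\exp(\Theta(k^2))$, so Theorem 1.1 makes no claim about stationary starts.

**Ideas behind the proofs.** For the lower bound, we make the values in one clique grow like $e^{\lambda t}$ with $\lambda\asymp k$. The effect of a hidden edge is then tiny relative to the most recently updated coordinates, and a tiny change of other weights cancels it. For the upper bound, we observe that a coarsely rounded trajectory usually does not depend on the Gaussian noise. It can therefore supply a finite list of candidate regressions for a sequential test on the same data.

### 1.2 Related work

**Learning from dynamics.** Structure learning from Glauber updates originates with Bresler et al. (2018). In the Gaussian case, the lower bounds of Tirukkonda et al. (2026) and Shen et al. (2026) scale as $\alpha^{-2}\log d$. Table 1 compares guarantees that are uniform over initial states.

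Table 1: Bounds on observation time. Here $\widetilde O$ hides logarithms of $d$, $1/\alpha$, and $1/\delta$.

| Source | Bound | Computation |
|---|---|---|
| Shen et al. | $\widetilde O(k^3\alpha^{-5})$ | Polynomial |
| Tirukkonda & Dasarathy (2026), AU-DuNeS | $\widetilde O(k^4\alpha^{-2})$ | Exhaustive |
| Anonymous, local test and OLS | $\widetilde O(\min\{k^2,d\}\alpha^{-2})$ | Polynomial |
| Anonymous, subset selection | $\widetilde O(k\alpha^{-2})$ | Exhaustive |
| Theorem 1.2 | $\widetilde O(k\alpha^{-1}+\alpha^{-2})$ | Exhaustive |
| Shen et al. ($\alpha<1/4$) | $\Omega(\alpha^{-2}\log d)$ | Any |
| Theorem 1.1 ($\alpha\le1/10$, $d\ge k^8$) | $\Omega(k/\log k)$ | Any |

**Sources of the techniques.** Our growth estimate uses the duality and second-moment method for smoothing and potlatch processes (Holley & Liggett, 1981; Liggett, 1985, Chapter IX). We compare two mixtures of models, following Le Cam's method.

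The form of Theorem 1.2 parallels the entrywise rate $k\log d/n+n^{-1/2}$ for independent samples from well-conditioned GGMs (Ren et al., 2015). Predictable corrections for adaptive designs appear in online debiasing (Deshpande et al., 2019). Our test borrows from defensive forecasting (Vovk et al., 2005) and the multiplicative update of Cesa-Bianchi et al. (2007). Randomly shifted rounding is a standard tool in replicable learning (Impagliazzo et al., 2022).

## 2 Technical overview

### 2.1 Lower bound

**Hiding an edge.** Attach vertices $i$ and $j$ to a clique $B$ of size about $k/8$, and suppose values produced at time $t$ have size about $e^{\lambda t}$. Put $W\asymp(\log k)/k$. If $T\ll1/W$, then $i$ and $j$ are unlikely ever to update within time $W$ of each other. When $i$ updates, $x_j$ is therefore smaller than a recently updated $x_u$, $u\in B$, by a large power of $k$. A tiny change in $\Theta_{iu}$ cancels a constant change in $\Theta_{ij}$.

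By symmetry of $\Theta$, this change disturbs the updates of $u$, so all update equations in the clique must be solved together. There are about $kT$ equations and $k^2$ weights. We assign each equation a weight that has almost no effect on the others. The resulting linear system is diagonally dominant.

**Producing steady growth.** Since $\Theta$ is positive semidefinite, the dynamics have no unstable mode. The growth must come from distant coordinates with large initial values, and it must survive the randomness of the clocks. We put an exponential initial profile on three-dimensional lattices of cliques. In three dimensions, the value arriving at the origin has second moment comparable to its squared mean. Logarithmically many lattices then give growth throughout $[0,T]$.

### 2.2 Upper bound

For a pair $i,j$, we run two forecasters of the updates of $i$. One uses candidate regressions whose $j$th coefficient is zero. The other uses candidates whose $j$th coefficient is at least $\alpha/2$, after a choice of sign. Each is scored by how much its errors point toward its competitor.

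Over $n$ rounds, the correct forecaster scores at most $\widetilde O(k+\sqrt n)$. Fresh noise in coordinate $j$ keeps the forecasts apart, so the two scores sum to about $n\alpha$ or more. The correct forecaster wins once $n$ exceeds $k/\alpha+1/\alpha^2$ by a logarithmic factor.

## AI use statement

An AI system developed the results and wrote this paper.

## Reproducibility statement

The appendices prove both theorems. Apart from textbook tools, the only imported result is Fact A.1, which is used only for Theorem 1.2.

## A Preliminaries

We write $(t,v)$ for an update of coordinate $v$ at time $t$, and $x(t-)$ and $x(t)$ for the states before and after it. Put $E_{uv}=e_ue_v^\top+e_ve_u^\top$. The letters $c,C$ denote universal constants when used as coefficients.

Rescaling coordinates by positive factors turns a Glauber trajectory into another one with the same graph and normalized edge strengths. When $\Theta$ has unit diagonal, an update is

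$$x_v\leftarrow x_v-(\Theta x)_v+\xi,\qquad \xi\sim\mathcal N(0,1).\tag{1}$$

This rule also makes sense for singular $\Theta$. Given the clocks, the observed values have density

$$p_\Theta(x)=\prod_{(t,v)}\varphi\big((\Theta x(t))_v\big),\tag{2}$$

where $\varphi$ is the standard normal density.

**Fact A.1 (Anonymous, 2026, Lemma D.2).** *Let $1\le s<d$, $0<\delta<1/4$, $q=2\lfloor T/4\rfloor$, and $L_s=s\log(CdT/\delta)+\log(d/\delta)$. Suppose $T\ge\max\{8,CL_s\}$. For every $\Theta\succ0$ and every $z$, the following holds with probability at least $1-\delta$. Each coordinate $i$ updates at least $q$ times by $T$. Moreover, let $\xi_i\in\mathbb R^q$ collect the standardized noises of its first $q$ updates. Then $\|P\xi_i\|^2\le CL_s$ whenever $P$ projects onto the span of the constant vector and at most $s$ other coordinates, sampled just before those updates.*

**Fact A.2 (Hoeffding's supermartingale bound).** *Let $D_1,\dots,D_n$ be martingale differences, each lying in a predictable interval of length $2$, and let $a_r$ be bounded and predictable. For fixed $\tau,u>0$, with probability at least $1-e^{-u}$,*

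$$\sum_r a_rD_r\le\frac\tau2\sum_r a_r^2+\frac u\tau.$$

## B Algorithm pseudocode

Let $L=\log(2d/(\alpha\delta))$, and let $C_0$ be a large universal constant. Set

$$T_0=C_0kL,\qquad n=\Big\lceil C_0\Big(\frac k\alpha+\frac1{\alpha^2}\Big)L\Big\rceil,\qquad H=1+20\log(2d),\qquad R=\frac{20d^2n^2H}{\delta}.$$

Put $\psi=\tanh$, $\kappa=\psi'(3)/2$, $\gamma=\kappa/16$, and $\mu=\kappa^2/10$.

**Algorithm 1** Structure learning by competing forecasts

**Require:** A trajectory of length $T_0+nH$.

1. **Rescale.** For each $i$, use its first $q=2\lfloor T_0/4\rfloor$ updates, failing if they do not occur by $T_0$. Let $q\widehat\sigma_i^2$ be the least residual sum of squares among regressions on at most $k$ other coordinates. Divide coordinate $i$ by $\widehat\sigma_i$ from now on.

2. **Sample.** Split the remaining time into $n$ windows of length $H$. For target $i$, retain a window if $i$ updates in its final unit of time. For the last such update in window $r$, record the preceding state $x_r$ and the new value $y_r$.

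3. **Round.** Draw one $U\sim\mathrm{Unif}[0,1]$ and write $[a]=R\lfloor a/R+U\rfloor$, coordinatewise for vectors. For target $i$, define
$$\mathcal K=\Big\{b\in[-2,2]^d:\ b_i=0,\ \|b\|_0\le k,\ \max_r\big|[y_r]-b^\top[x_r]\big|\le4kR\Big\},$$
$$\|b\|_*=\max\Big\{R\|b\|_1,\ \max_r|b^\top[x_r]|\Big\}.$$

4. **Form candidates.** For each $j>i$ and $\chi\in\{\pm1\}$, take maximal $1/(2n)$-separated subsets, in $\|\cdot\|_*$, of $\mathcal K\cap\{b_j=0\}$ and $\mathcal K\cap\{\chi b_j\ge\alpha/2\}$. Use a fixed rule depending only on the rounded data. Add $0$ to the first set and $\chi e_j$ to the second, and call them $\mathcal N_0$ and $\mathcal N_1$.

5. **Forecast.** Start with uniform probability weights $\pi_h$ on $\mathcal N_h$, for $h=0,1$. In each retained round $r$, let $f_{h,r}$ be the unique solution of
$$\sum_{b\in\mathcal N_h}\pi_h(b)\,\psi(b^\top x_r-f_{h,r})=0.$$
Set $s_{h,r}=\operatorname{sign}(f_{1-h,r}-f_{h,r})$ and $g_{h,r}=\psi(y_r-f_{h,r})+\mu s_{h,r}$, and update
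$$\pi_h(b)\leftarrow\pi_h(b)\big(1+\gamma g_{h,r}\,\psi(b^\top x_r-f_{h,r})\big).$$

6. **Decide.** Let $G_h=\sum_r s_{h,r}\psi(y_r-f_{h,r})$. Output the edge $\{i,j\}$ if $G_1<G_0$ for at least one sign $\chi$.

## C Proof of the degree lower bound

Throughout this section $k$ is sufficiently large, and $o(1)$ refers to $k\to\infty$. Set

$$m=\lfloor k/8\rfloor,\qquad\lambda=m/4,\qquad S=\lceil100\log k\rceil,\qquad K=k^{C_1},$$

$$w=\frac{2\log K}{\lambda},\qquad W=10w,\qquad T=\frac{10^{-4}}W,\qquad\varepsilon=K^{-2}.$$

The universal constant $C_1\ge10$ is chosen in Lemma C.2. Then $T\asymp k/\log k$ and $T\le k/\log k$. It suffices to treat this horizon, since a shorter trajectory is a function of a longer one. All updates below lie in $[0,T]$.

### C.1 The hard models

Let $\Lambda=\{-k^2,\dots,k^2\}^3$ with nearest-neighbor edges, and put $\operatorname{ht}(a)=a_1+a_2+a_3$. Build a graph of *sites* from:

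- $S$ copies of $\Lambda$, with origins $o_1,\dots,o_S$;
- a path $p_0,p_1,\dots,p_S$, with $p_l$ joined to $o_l$ for $l\ge1$;
- two sites $i,j$, each joined only to $p_0$.

This graph has maximum degree $7$, even after adding the edge $\{i,j\}$. Hence $A=I-\frac18\mathrm{Adj}$ and $A-\frac18E_{ij}$ both dominate $I/8$.

Sites $i$ and $j$ each carry one coordinate, with the same name. Every other site carries $m$ coordinates. Let $a(u)$ be the site of coordinate $u$, and set $\Theta^\circ_{uv}=A_{a(u)a(v)}$. The initial state is

$$z_u=3^{\operatorname{ht}(a(u))}/m\ \text{ in the copies of }\Lambda,\qquad z_u=0\ \text{ elsewhere}.$$

This uses at most $k^8$ coordinates. We pad with isolated coordinates, which carry no information and are ignored.

Let $B$ be the set of coordinates at $p_0$, and let $V=B\cup\{i,j\}$. Let $\mathcal P$ consist of all pairs in $V$ except $\{i,j\}$. For $\theta\in\{0,-1/8\}$ and $\omega\in\Omega=[-\varepsilon/k,\varepsilon/k]^{\mathcal P}$, define

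$$\Theta(\theta,\omega)=\Theta^\circ+\theta E_{ij}-\varepsilon\sum_{\{u,v\}\subset B}E_{uv}+\sum_{\{u,v\}\in\mathcal P}\omega_{uv}E_{uv}.$$

These matrices have unit diagonal, degree at most $8m-1\le k$, and edge strengths at least $1/9$. Their graph depends only on $\theta$, and the two graphs differ only in $\{i,j\}$.

They are also positive semidefinite. Writing $y_a=\sum_{u:a(u)=a}x_u$ for the site sums, we have

$$x^\top\Theta(\theta,\omega)x\ \ge\ \tfrac18\|y\|^2-\varepsilon\big(y_{p_0}^2-\|x_B\|^2\big)-\varepsilon\|x_V\|^2\ \ge\ 0,$$

because $y_i=x_i$, $y_j=x_j$, and $\varepsilon\le1/8$. We make them positive definite in Section C.5.

Let $\bar y$ denote the site sums of the noiseless dynamics for $\Theta^\circ$, driven by the same clocks. By (1), an update at site $a$ performs

$$\bar y_a\leftarrow\tfrac18\sum_{a'\sim a}\bar y_{a'}.\tag{3}$$

The process $\bar y$ is nonnegative. It depends on when each site updates, but not on which coordinate within the site is updated.

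### C.2 Growth in one lattice

**Lemma C.1.** *Run (3) on $\Lambda$ alone, at rate one per site, from $Y_a(0)=3^{\operatorname{ht}(a)}$. For $0\le s\le k^2/4$, the value at the origin satisfies*

$$\Pr\big(Y_0(s)\ge\tfrac14e^{s/4}\big)\ge\tfrac1{32}.$$

*Proof.* **Duality.** Set $q(\pm e_l)=3^{\pm1}/8$ for $l=1,2,3$, so $q$ has total mass $5/4$. Define a process $\zeta_s$ on $\mathbb Z^3$, started from unit mass at the origin. At rate one, site $a$ sends mass $q(g)\zeta(a)$ to each neighbor $a+g$ and resets its own mass to zero. Let $Z_s$ be the total mass. Let $Z_s^\Lambda\le Z_s$ be the total when mass leaving $\Lambda$ is discarded.

Expand $Y_0(s)$ backward through the updates as a linear combination of earlier values. The coefficient of $Y_a$, multiplied by $3^{\operatorname{ht}(a)}$, follows the rule for $\zeta$ with discarding. Reversed Poisson clocks are Poisson, so $Y_0(s)$ has the law of $Z_s^\Lambda$.

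**First moment.** The linear equation for the mean shows that $e^{-s/4}\mathbb EZ_s^\Lambda$ is the probability that a walk with jump rates $q$ stays in $\Lambda$ until time $s$. Leaving takes more than $k^2$ jumps, while the expected number is $5s/4\le k^2/2$. Thus $\mathbb EZ_s^\Lambda\ge\frac12e^{s/4}$.

**Second moment.** Each jump adds at most six sites to the support, so $\zeta$ does not explode. The mass $Z_s$ is nondecreasing, and the generator applied to $Z^2$ is at most $Z^2$. Hence $\mathbb EZ_s^2\le e^s$, which justifies the following moment calculation.

For $\nu\in[-\pi,\pi]^3$, put $F_s(\nu)=e^{-s/2}\mathbb E|\widehat\zeta_s(\nu)|^2$, and let $\langle\cdot\rangle$ denote the average over $\nu$. A jump at $a$ changes $\widehat\zeta(\nu)$ by $\zeta(a)e^{\mathrm i\nu\cdot a}(\widehat q(\nu)-1)$. Parseval's identity therefore gives

$$\partial_sF_s=-2QF_s+|\widehat q-1|^2\langle F_s\rangle,\qquad F_0=1,\tag{4}$$

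where

$$Q=\frac5{12}\sum_l(1-\cos\nu_l),\qquad|\widehat q-1|^2=\Big(Q-\frac14\Big)^2+\frac19\Big(\sum_l\sin\nu_l\Big)^2.$$

Use $1-\cos u\ge2u^2/\pi^2$ and integrate over the ball of radius $\sqrt3\pi$. This yields $\langle1/(2Q)\rangle\le3\sqrt3\pi/10<2$. The cross terms of the sines average to zero against $1/Q$, and $\sin^2u\le2(1-\cos u)$. Since $\langle Q\rangle=5/4$,

$$\Big\langle\frac{|\widehat q-1|^2}{2Q}\Big\rangle\le\frac58-\frac14+\frac2{16}+\frac4{15}<\frac45.$$

Let $J=\int_0^s\langle F_r\rangle\,dr$. Solving (4) by variation of constants and integrating over time and $\nu$ gives $J\le2+\frac45J$. Thus $J\le10$. At $\nu=0$, equation (4) gives

$$e^{-s/2}\mathbb EZ_s^2=1+J/16<2.$$

The Paley–Zygmund inequality for $Z_s^\Lambda$ now gives probability at least $\frac14\cdot\frac{(1/2)^2}{2}=\frac1{32}$. □

### C.3 Growth at the clique

**Lemma C.2.** *For a suitable universal $C_1$, the following hold with probability $1-o(1)$.*

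1. *There are at most $2mT$ updates in $B$ and at most $2T$ at each of $i,j$. In particular, $V$ has at most $k^2$ updates.*
2. *$\bar y_a(t)\le k^3e^{\lambda t}$ for $a\in\{p_0,i,j\}$ and all $t\le T$.*
3. *For every $t\in[w,T]$, at least $S$ updates in $(t-w,t)$ each increase $\bar y_{p_0}$ by at least $e^{\lambda t}/K$.*

*Proof.* Part 1 is a Poisson tail bound.

For part 2, let $f_a=1+3^{\operatorname{ht}(a)}$ on lattice sites and $f_a=1$ elsewhere. The quantity $\frac18\sum_{a'\sim a}f_{a'}$ is at most $\frac54f_a$ on lattice sites and at most $f_a$ elsewhere. So $e^{\lambda t}f$ is a supersolution of the equation for the mean of (3), and $\mathbb E\bar y(t)\le e^{\lambda t}f$.

By Poisson compensation, the sum of $e^{-\lambda t}\bar y_{a(v)}(t)$ over updates $(t,v)$ in $V$ has expectation at most $(m+2)T\le k^2$. With probability at least $1-1/k$, every term is at most $k^3$. This proves part 2, since these sites start at zero.

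We prove part 3 in three steps.

**Monotonicity.** Let $r=-A\bar y$. An update at $a$ increases $\bar y_a$ by $r_a$, adds $r_a/8$ to each neighboring entry of $r$, and resets $r_a$ to zero. Initially, $r$ is nonnegative except at lattice boundaries. For a negative entry to reach an origin, the sites on some $k^2$-step lattice walk ending there must update in order. This has probability at most

$$S\,6^{k^2}\frac{(mT)^{k^2}}{(k^2)!}\le S\Big(\frac{6emT}{k^2}\Big)^{k^2}=o(1).$$

Otherwise $r$ stays nonnegative at the origins, on the path, and at $i,j$. In particular, $\bar y$ is nondecreasing at those sites.

**A lower envelope.** Divide time into grid intervals of length $w_0=4S/m$, so $\lambda w_0=S$. There are at most $k^2$ grid times. In each lattice, $\bar y$ dominates the process of Lemma C.1 run at rate $m$, and these $S$ processes are independent. Except with probability $k^2(31/32)^S=o(1)$, every grid time $t$ therefore has an origin with $\bar y_{o_l}(t)\ge e^{\lambda t}/4$.

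The waiting time to see a prescribed sequence of at most $2S$ path sites as a subsequence of the updates is a sum of that many $\mathrm{Exp}(m)$ variables. It exceeds $w_0$ with probability at most $2^{2S}e^{-2S}\le k^{-60}$. With probability $1-o(1)$, every complete grid interval thus contains both $(p_S,\dots,p_0)$ and $S$ repetitions of $(p_1,p_0)$ as subsequences.

The first subsequence carries the large origin value to $p_0$, losing a factor of at most $8$ per step. By monotonicity,

$$\bar y_{p_0}(t)\ge e^{\lambda t}/K_1\quad(w_0\le t\le T),\qquad K_1=4\cdot8^{S+1}e^{2S}.\tag{5}$$

**Many large increments.** Choose $C_1$ so that $K\ge2k^3K_1\,64^Se^{3S}$. This is possible because $S=O(\log k)$. Let $w_1=\lambda^{-1}\log(2k^3K_1)$. Then $w_1\ge w_0$ and $w\ge w_1+3w_0$.

Fix $t\in[w,T]$ and put $t'=t-3w_0$. By (5) and part 2, $\bar y_{p_0}$ rises by at least $e^{\lambda t'}/(2K_1)$ during $(t'-w_1,t']$. By part 1, one update contributes at least $e^{\lambda t'}/(2k^2K_1)$.

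If an update at $p_0$ has increment $D$, then nonnegativity of $r$ makes the next increment at $p_1$ at least $D/8$. The next increment at $p_0$ after that is at least $D/64$. The interval $(t',t)$ contains a complete grid interval, so this alternation occurs $S$ times before $t$. All these updates lie in $(t-w,t)$, and each of the $S$ increments at $p_0$ is at least

$$\frac{64^{-S}e^{\lambda t-3S}}{2k^2K_1}\ge\frac{e^{\lambda t}}K.\qquad\square$$

**Lemma C.3 (The noisy trajectory).** *Run (1) with $\Theta(0,\omega)$, where $\omega\in\Omega$. Assume the conclusions of Lemma C.2, and assume all noises have magnitude at most $k$. Put $F(t)=k+\varepsilon k^7e^{\lambda t}$. Then the increment at any update $(t,v)$ differs from that of $\bar y_{a(v)}$ by at most $16F(t)$. Moreover, for $u\in V$ with most recent update time $\tau_u(t)$,*

$$|x_u(t)|\le k^6e^{\lambda\tau_u(t)}.\tag{6}$$

*Before its first update, $x_u=0$.*

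*Proof.* The matrix $\Gamma=\Theta(0,\omega)-\Theta^\circ$ is supported on $V\times V$ and has absolute row sums at most $\varepsilon k$. An update of $v$ at site $a$ performs

$$y_a\leftarrow\tfrac18\sum_{a'\sim a}y_{a'}+\xi-(\Gamma x)_v.$$

We show by induction over updates that $\|y(t)-\bar y(t)\|_\infty\le8F(t)$, and that each increment in $V$ at time $t$ has magnitude at most $k^4e^{\lambda t}$. The second assertion implies (6), since $V$ has at most $k^2$ updates.

Given these assertions before time $t$, we have $|\xi-(\Gamma x)_v|\le F(t)$. The new discrepancy is at most $\frac78\cdot8F(t)+F(t)=8F(t)$. The two increments therefore differ by at most $16F(t)$. For $v\in V$, the increment has magnitude at most $k^3e^{\lambda t}+16F(t)\le k^4e^{\lambda t}$. □

The noise assumption holds with probability $1-o(1)$, because the expected number of updates is at most $k^9$.

### C.4 Canceling the hidden edge

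A *partner* of an update $(t,v)$ is an update $(s,u)$, with $u\in B\setminus\{v\}$ and $s\in(t-w,t)$, such that:

- it increases $\bar y_{p_0}$ by at least $e^{\lambda t}/K$;
- $s$ is the only update time of $u$ within distance $W$ of any update time of $v$.

**Lemma C.4.** *With probability at least $1-2TW-o(1)$, no updates of $i$ and $j$ are within distance $W$ of each other, and every update $(t,v)$ with $v\in V$ and $t\ge w$ has a partner.*

*Proof.* The expected number of close pairs of $i$- and $j$-updates is at most $2TW$. Since $mW\ge800\log k$, with probability $1-o(1)$ every interval of length $2W$ contains at most $8mW$ updates in $B$.

Condition on site clocks satisfying this bound and Lemma C.2. The labels of the updates at $p_0$ are still independent and uniform on $B$. Fix an update $(t,v)$ with $t\ge w$, and fix $S$ *candidates* supplied by Lemma C.2(3).

Reveal $v$ and which updates have label $v$. Except with probability $e^{-2T/3}+2^Sm^{-S/2}$, there are at most $5T$ such updates and at least $S/2$ candidates have other labels. Keep only those candidates, and let $N\ge S/2$ be their number.

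Consider the updates in $B\setminus\{v\}$ within distance $W$ of a $v$-update. There are at most $40mTW\le(m-1)/100$ of them, and their labels are independent and uniform on $B\setminus\{v\}$. Reveal these labels one at a time, candidates last. Each candidate repeats an earlier label with conditional probability at most $1/100$.

If no candidate has a unique label in this set, then every candidate that is not a repeat is repeated by a later candidate. At least $N/2$ candidates are then repeats. This has probability at most $2^N100^{-N/2}=5^{-N}$. A candidate with a unique label is a partner, so a union bound over at most $k^2$ updates finishes the proof. □

**Lemma C.5.** *On the events of Lemmas C.2–C.4, there is a matrix*

$$\Delta=E_{ij}+\sum_{\{u,v\}\in\mathcal P}h_{uv}E_{uv}$$

*such that*

$$\|h\|_1\le K^{-15},\qquad|(\Delta x(t-))_v|\le2K^{-15}\ \text{ at every update }(t,v).\tag{7}$$

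*Proof.* Only updates in $V$ matter. Call $(t,v)$ *leading* if $v$ has no update in $[t-W,t)$. Call it *active* if it is leading and $t\ge w$. For $e=(t,v)$ and a matrix $M$, put

$$\rho_e(M)=e^{-\lambda t}(Mx(t-))_v.$$

For each active $e=(t,v)$, choose a partner $(s,u)$ and set $M_e=E_{uv}$.

**Diagonal coefficients.** Since $e^{\lambda t}\ge K^2$ and $K\ge k^{10}$, we have $16F(t)\le e^{\lambda t}/(4K)$. Coordinate $u$ has no update in $[t-W,t]$ other than $s$, so (6) gives $|x_u(s-)|\le e^{\lambda t}/(4K)$. By Lemma C.3, $x_u(t-)\ge e^{\lambda t}/(2K)$. That is,

$$\rho_e(M_e)\ge\frac1{2K}.\tag{8}$$

**Other coefficients.** Let $e'\ne e$ be leading. The value $\rho_{e'}(M_e)$ vanishes unless $e'$ updates $v$ or $u$.

Suppose $e'=(t',v)$. An update of $u$ in $[t'-W,t')$ would have to be $s$. Then $t'>s$, and since $e$ is leading, $t'>t$. Since $e'$ is leading, $t'>t+W>s+W$, a contradiction. So $u$ has no update in $[t'-W,t')$.

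Suppose $e'=(t',u)$. If $t'\ne s$, then $v$ has no update in $[t'-W,t')$. If $t'=s$, every earlier update of $v$ precedes $t-W$, and hence precedes $s-(W-w)$.

In both cases, (6) applies with a lag of at least $W-w$. The same is true for the pair $i,j$ at every update. As $k^6e^{-\lambda(W-w)}=k^6K^{-18}$, we obtain, for leading $e'$,

$$|\rho_{e'}(M_e)|\le K^{-17}\quad(e'\ne e),\qquad|\rho_{e'}(E_{ij})|\le K^{-17}.\tag{9}$$

**Solving the equations.** Consider the square system

$$\sum_{e\text{ active}}\eta_e\,\rho_{e'}(M_e)=-\rho_{e'}(E_{ij})\qquad(e'\text{ active}).$$

By (8) and (9), each diagonal entry exceeds the sum of the absolute off-diagonal entries in its row by at least $1/(2K)-k^2K^{-17}\ge1/(4K)$. So the system has a solution with $\|\eta\|_\infty\le4K^{-16}$, and hence $\|\eta\|_1\le K^{-15}$.

Set $\Delta=E_{ij}+\sum_e\eta_eM_e$. Then $(\Delta x(t-))_v=0$ at active updates. At leading updates with $t<w$, (9) bounds its magnitude by $2e^{\lambda w}K^{-17}=2K^{-15}$.

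**Nonleading updates.** Let $t_1<t_2\le t_1+W$ be consecutive update times of $v$. We claim that no $u$ with $\Delta_{uv}\ne0$ updates in $(t_1,t_2)$. There are three cases.

- If $\{u,v\}=\{i,j\}$, Lemma C.4 excludes such an update.
- If $(s,u)$ is the partner of an active $(t,v)$, the intervening update must be $s$. The first $v$-update after $s$ is $t$, so $t_2=t$. But $(t_2,v)$ is not leading.
- If $v$ supplies the partner of an active update of $u$, then $t_1$ and $t_2$ would both be within $W$ of a $u$-update. This contradicts uniqueness in the definition of a partner.

Since $\Delta_{vv}=0$, it follows that $(\Delta x(t_2-))_v=(\Delta x(t_1-))_v$. Every nonleading update thus inherits the bound from a leading one. □

### C.5 Indistinguishability

*Proof of Theorem 1.1.* Draw $\omega$ uniformly from $\Omega$, and let $\bar p_\theta$ be the resulting mixture of the densities (2). Here $x$ denotes the whole observation, and integrals over $x$ include the common law of the clocks.

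For fixed $x$, the constraints (7) define a compact convex set of vectors $h$. When it is nonempty, let $h(x)$ be its point of least Euclidean norm. This is a measurable function of the observation alone.

Let $\mathcal G$ be the set of pairs $(\omega,x)$ for which:

- $h(x)$ exists;
- every residual $(\Theta(0,\omega)x(t))_v$ has magnitude at most $k$;
- $\omega$ is at distance at least $K^{-15}$ from the boundary of $\Omega$.

The last condition fails with probability at most $k^3K^{-13}$. Under $\theta=0$, Lemmas C.2–C.5 therefore give $\Pr(\mathcal G)\ge1-2\cdot10^{-4}-o(1)$.

For $(\omega,x)\in\mathcal G$, the point $\omega'=\omega-h(x)/8$ lies in $\Omega$, and

$$\Theta(-1/8,\omega')=\Theta(0,\omega)-\Delta/8.$$

Since $\Delta$ has zero diagonal, (7) shows that each residual in (2) changes by at most $K^{-15}$. At most $k^2$ residuals change. Thus

$$p_{\Theta(-1/8,\omega')}(x)\ge e^{-1/k}\,p_{\Theta(0,\omega)}(x).$$

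For fixed $x$, the map $\omega\mapsto\omega'$ is a translation and preserves volume. Hence

$$\min\{\bar p_0(x),\bar p_{-1/8}(x)\}\ge\frac{e^{-1/k}}{\operatorname{vol}\Omega}\int_\Omega\mathbf 1_{\mathcal G}(\omega,x)\,p_{\Theta(0,\omega)}(x)\,d\omega .$$

Integrating over $x$ bounds the total variation distance between the mixtures by $2\cdot10^{-4}+o(1)$.

Finally, replace every matrix by $(1-\tau)\Theta(\theta,\omega)+\tau I$. For small $\tau>0$, these matrices are positive definite, have unit diagonal and the same graphs, and have edge strengths at least $1/10$. As $\tau\downarrow0$, their mixture densities converge pointwise to the previous ones. By Scheffé's lemma they converge in total variation. Fix $\tau$ so that the two mixtures are within distance $1/100$.

Every algorithm then identifies $\theta$ with average probability at most $1/2+1/200$. It therefore recovers the graph with probability at most $0.51$ on some model in the family. □

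## D Proof of the upper bound

### D.1 Rescaling and rounding

Apply Fact A.1 on $[0,T_0]$ with $s=\min\{2k,d-1\}$ and failure probability $\delta/10$. After standardization, the residual of a $k$-sparse fit is $\xi_i$ minus a vector in the span of at most $s$ predictors. The true fit has residual $\xi_i$. Hence

$$\|\xi_i\|^2-CL_s\le q\,\widehat\sigma_i^2\,\Theta_{ii}\le\|\xi_i\|^2.$$

For large $C_0$, chi-square concentration gives $\widehat\sigma_i^2\Theta_{ii}\in[1/2,2]$ for all $i$, except with total probability $\delta/5$.

Condition on such a history and restart time at $T_0$. The rescaled precision matrix has diagonal entries in $[1/2,2]$. For target $i$,

$$y_r=\beta^\top x_r+\xi_r,$$

where $\xi_r$ is fresh centered Gaussian noise of variance at most $2$. The coefficient $\beta_j$ is zero on nonedges and has magnitude in $[\alpha/2,2]$ on edges.

Let $\bar x$ be the noiseless trajectory with the same restarted state and clocks. Call the candidate sets computed from $\bar x$ the *ideal* sets. They are fixed once the clocks and $U$ are fixed.

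**Lemma D.1.** *Except with probability $2\delta/5$, the following hold in all tests. The algorithm's candidate sets equal the ideal sets. If $\beta$ satisfies hypothesis $h$, meaning $\beta_j=0$ for $h=0$ or $\chi\beta_j\ge\alpha/2$ for $h=1$, then some $b^*\in\mathcal N_h$ has*

$$\max_r|(b^*-\beta)^\top x_r|\le1/n.$$

*Moreover, $\log|\mathcal N_h|\le Ck(L+\log C_0)$ always.*

*Proof.* Let $\eta=x-\bar x$. Given the clocks, $\eta(t)$ is centered with covariance at most $\Theta^{-1}$. Indeed, adding the noiseless evolution of an independent stationary start gives covariance exactly $\Theta^{-1}$.

In unit-diagonal coordinates, each increment $-(\Theta\eta)_v+\xi$ therefore has variance at most $2$. In the rescaled coordinates its variance is at most $4$. Summing increments gives

$$\mathbb E\sum_v\sup_{t\le nH}|\eta_v(t)|\le2dnH.$$

For fixed $a,a'$, we have $\Pr_U([a]\ne[a'])\le|a-a'|/R$. There are at most $dn$ recorded pairs $(x_r,y_r)$ over all targets. The probability that any rounded entry differs from its noiseless version is thus at most $4d^2n^2H/R=\delta/5$.

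Except with probability $\delta/5$, all recorded noises satisfy $|\xi_r|\le R$. Then $|[y_r]-\beta^\top[x_r]|\le(2k+2)R$, so $\beta\in\mathcal K$. Maximality of the separated set supplies $b^*$ with $\|b^*-\beta\|_*\le1/(2n)$. The approximation claim follows from $|b^\top x_r|\le2\|b\|_*$.

Finally, $\mathcal K$ has diameter at most $8kR$ and lies in at most $d^k$ subspaces of dimension $k$. Comparing volumes gives $|\mathcal N_h|\le1+d^k(1+32kRn)^k$. □

### D.2 Fresh noise in one coordinate

The ideal sets depend on future clocks. We therefore need a noise bound that holds in all directions after conditioning on the clocks.

**Lemma D.2.** *Let $\Theta\succ0$ have unit diagonal, fix $j$, and let $u\ge20\log(2d)$. With probability at least $1/2$ over the clocks on $[0,u]$,*

$$\operatorname{Cov}\big(x(u)\mid x(0),\text{clocks}\big)\succeq\tfrac1{20}e_je_j^\top.$$

*Proof.* Given the clocks, $x(u)$ is a function of $x(0)$ plus $N\xi$, where $N$ is a matrix and $\xi$ is the vector of noises. By Cauchy–Schwarz, it suffices to find $g$ with $Ng=e_j$ and $\|g\|^2\le20$.

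We construct a path $\phi$ backward from $\phi(u)=e_j$. At an update $(t,v)$, we may choose $\phi_v(t-)$ freely. The noise needed to follow the path forward is $g_{(t,v)}=(\Theta\phi(t))_v$. If $\phi(0)=0$, then $Ng=e_j$.

For the first $u/2$ units of backward time, subtract $((\Theta+I)\phi)_v/2$ from the updated coordinate. The energy $\mathcal E=\phi^\top(\Theta+I)\phi$ starts at $2$ and decreases at expected rate

$$\tfrac12\|(\Theta+I)\phi\|^2\ge\tfrac12\max\{\|\Theta\phi\|^2,\mathcal E\}.$$

This half therefore contributes at most $4$ to $\mathbb E\|g\|^2$. At its end, $\mathbb E\|\phi\|^2\le2e^{-u/4}$.

In the remaining half, set each updated coordinate to zero. Then $\|\phi\|$ does not increase, and $\|\Theta\|_{\mathrm{op}}\le d$. The expected contribution to $\|g\|^2$ is at most $ud^2e^{-u/4}\le1$.

Every coordinate updates in this half with probability at least $1-de^{-u/2}\ge3/4$, and then $\phi(0)=0$. Markov's inequality gives $\|g\|^2\le20$ with probability at least $3/4$. □

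### D.3 Comparing the forecasts

*Proof of Theorem 1.2.* Fix a test $(i,j,\chi)$ in which hypothesis $h$ holds. We analyze it with the ideal sets and intersect with the event of Lemma D.1 afterward. Given the clocks and $U$, the forecasts in round $r$ are determined before $\xi_r$ is drawn. Write

$$u_r=\beta^\top x_r-f_{h,r},\qquad s_r=s_{h,r},\qquad\mathcal V=\sum_r\psi(u_r)^2,\qquad M=L+\log|\mathcal N_h|.$$

**The correct score is small.** Let $\bar\psi(u)=\mathbb E\psi(u+\xi_r)$ and $a=\bar\psi'(0)$. The function $\bar\psi$ is odd and increasing. Since $\Pr(|\xi_r|\le2)\ge1/2$, its derivative is at least $\kappa$ on $[-1,1]$. In particular, $\kappa\le a\le1$. Also, $|\psi''|,|\bar\psi''|\le1$ and $\psi(u)^2\ge\frac12\min\{u^2,1\}$. These facts give

$$\bar\psi(u)\psi(u)\ge\kappa\psi(u)^2,\qquad|\bar\psi(u)-a\psi(u)|\le4\psi(u)^2.\tag{10}$$

Put $D_r=\psi(u_r+\xi_r)-\bar\psi(u_r)$. By Fact A.2, except with probability $2e^{-4L}$,

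$$\sum_rD_r\psi(u_r)\ge-\frac\kappa4\mathcal V-\frac{8L}\kappa,\qquad\sum_rs_rD_r\le\sqrt{8nL}.\tag{11}$$

The equation defining $f_{h,r}$ makes the weight update preserve total mass. All weights stay positive, so the final weight of $b^*$ is at most one. Therefore

$$\sum_r\log\big(1+\gamma g_{h,r}\,\psi(b^{*\top}x_r-f_{h,r})\big)\le\log|\mathcal N_h|.$$

Replacing $b^*$ by $\beta$ changes the left side by at most one. Using $|g_{h,r}|\le2$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get

$$\sum_rg_{h,r}\psi(u_r)\le\frac\kappa4\mathcal V+CM.$$

Substitute $g_{h,r}=\bar\psi(u_r)+D_r+\mu s_r$ and apply (10) and (11). This gives

$$\frac\kappa2\mathcal V+\mu\sum_rs_r\psi(u_r)\le CM.$$

Multiply by $a/\mu$, and note that $a\kappa/(2\mu)\ge5$. Using (10) and (11) once more,

$$G_h\le a\sum_rs_r\psi(u_r)+4\mathcal V+\sqrt{8nL}\le CM+\sqrt{8nL}-\mathcal V.\tag{12}$$

**The total score is large.** Call a window *good* if it is retained and if the covariance of $x_r$, given the clocks and the state at the window's start, dominates $e_je_j^\top/40$. This property depends only on that window's clocks.

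Given the time of the last $i$-update in a window, the earlier clocks are still Poisson. Lemma D.2, after rescaling, shows that each window is good with probability at least $(1-e^{-1})/2>0.3$. Except with probability $e^{-cn}$, at least $n/4$ windows are good.

In a good window, condition on the clocks, $U$, and the preceding windows. Then $x_r$ has the law of $x'+\zeta e_j$, where $\zeta\sim\mathcal N(0,1/40)$ is independent of $x'$. The forecast $f_{0,r}$ does not depend on $\zeta$. Each forecast is monotone in its candidates' predictions and commutes with a common shift of them. Hence $\chi f_{1,r}$ increases in $\zeta$ with slope at least $\alpha/2$.

The event $|f_{1,r}-f_{0,r}|<\alpha/40$ thus confines $\zeta$ to an interval of length $1/10$, which has probability less than $1/2$. So, with conditional probability at least $1/4$,

$$|f_{1,r}-f_{0,r}|\ge\alpha/40\quad\text{and}\quad|\xi_r|\le2.$$

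By Azuma's inequality, this happens in at least $n/32$ rounds, except with probability $e^{-cn}$. At most $2\mathcal V$ rounds have $|u_r|>1$. In each of the others, $|y_r-f_{h,r}|\le3$. With $c_2=\psi'(4)/40$, it follows that

$$G_0+G_1=\sum_r\big|\psi(y_r-f_{0,r})-\psi(y_r-f_{1,r})\big|\ge\frac{c_2\alpha n}{32}-\mathcal V.\tag{13}$$

**Graph recovery.** Combining (12) and (13),

$$G_{1-h}-G_h\ge\frac{c_2\alpha n}{32}-Ck(L+\log C_0)-2\sqrt{8nL}.$$

The right side is positive for large $C_0$, by the choice of $n$. The concentration events for this test fail with probability at most $4e^{-4L}$. There are at most $d^2$ tests, so together with Section D.1 the total failure probability is below $\delta$.

On a nonedge, both signs give $G_0<G_1$. On an edge, the sign of $\beta_j$ gives $G_1<G_0$. Algorithm 1 therefore returns the true graph, using observation time

$$T_0+nH=O\big((k\alpha^{-1}+\alpha^{-2})L^2\big).\qquad\square$$
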